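# Learning a Random Threshold Net Costs a Factor of π/2 per Layer

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider a net with $n$ inputs, $L$ hidden layers of $n$ threshold units with real Gaussian weights, and a majority vote as output. For every depth $L\le n^{1/3}$, such a net is shown to be learnable from uniformly distributed examples in time $(\pi/2)^L\,\mathrm{poly}(n)$. Only the output bit is observed. The algorithm recovers every weight vector to any prescribed inverse polynomial accuracy, so its hypothesis is accurate under any distribution chosen independently of the net. No statistical query algorithm improves on the factor $\pi/2$. In particular, almost every net of logarithmic depth is learnable in polynomial time, a possibility raised by Baum.

## §1: Introduction

Under cryptographic assumptions, threshold nets of constant depth cannot be learned in polynomial time [Kearns and Valiant, 1989], even from uniform examples [Kharitonov, 1993]. The hard nets are carefully engineered. [Baum, 1990] pointed out that such results leave room for an algorithm which learns almost all nets of logarithmic depth. He also proposed the *non-malicious* model, in which the target and the distribution are chosen independently, and showed that in this model the Perceptron algorithm learns a single unit quickly.

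These two suggestions belong together. In a random net, the distribution arriving at a layer is produced by the earlier layers, and so is independent of that layer and of all that follow. Each layer therefore presents a non-malicious learning problem. We solve these problems one after another, and find the exact exponential rate at which their cost grows with depth.

Section 2 states the results and compares them with earlier work. Section 3 shows that each layer multiplies the low degree Fourier weight of the net by $2/\pi$. Section 4 recovers a layer from low degree Fourier coefficients, using the fact that a threshold unit is unaffected when its input sum is rescaled. Section 5 obtains these coefficients at the hidden layers, whose distributions are not uniform, and prevents errors from accumulating. Appendix A treats inputs on the sphere.

## §2: Learning Almost Every Net

Let $n$ be odd and $Q=\{\pm1\}^n$. Let $W_1,\dots,W_L$ be independent $n\times n$ matrices with independent $N(0,1/n)$ entries, and let $\xi\in Q$ be uniform. The target computes

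$$x_\ell=\mathrm{sgn}(W_\ell x_{\ell-1})\quad(1\le \ell\le L),\qquad y=\mathrm{sgn}(\xi\cdot x_L).$$

An example is a pair $(x_0,y)$, with $x_0$ uniform either on $Q$ or on the sphere of radius $\sqrt n$. The learner knows $n$ and $L$. We count operations on real numbers.

The function is unchanged if we permute the units of a layer, negate a unit together with its outgoing weights, or multiply a unit's weight vector by a positive number. We call these operations *relabelings*.

**Theorem 1:** For every constant $C\ge1$ there is an algorithm which, for all $L\le n^{1/3}$, runs in time $(\pi/2)^L n^{O(C)}$ and outputs a net of the same shape. Fix any test distribution on $\Re^n\setminus\{0\}$, independently of the target. With probability $1-O(n^{-1/6})$ over the target, the examples and the algorithm's coins, both of the following hold.

1. After a relabeling, every hidden weight vector is within angle $n^{-C}$ of the true one, and the output weights are exact.
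2. The error under the test distribution is at most $n^{-C}$.

The algorithm uses examples only to estimate $n^{O(C)}$ expectations of bounded functions, each to within $(2/\pi)^{L/2}n^{-O(C)}$. It is thus a statistical query algorithm [Kearns, 1998]. The usual cost of $q$ queries of tolerance $\tau$ is $q/\tau^2$, and by this measure the algorithm is optimal up to a polynomial in $n$.

**Theorem 2:** Let $L\le n^{1/3}$, and let an algorithm make $q\ge1$ statistical queries of tolerance $\tau$. Except with probability $O\big(n^{-1/6}+(2/\pi)^Lq/\tau^2\big)$, the queries can be answered so that its hypothesis has error at least $(1-\tau)/2$.

**Remarks:** (1) In this range, polynomial cost is attainable by statistical queries exactly when $L=O(\log n)$. (2) A learner with membership queries can generate its own uniform examples. It therefore learns almost every log depth net under every non-malicious distribution. (3) We do not treat training examples from arbitrary distributions, nonzero thresholds, or output weights of unequal size. The exponent of $n$ is large, and we have not tried to reduce it.

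The closest earlier work is [Das et al., 2019], which studies the same hidden layers. It proves a statistical query lower bound $e^{\Omega(L)}$, later extended by [Agarwal et al., 2021], and achieves advantage $e^{-O(L)}$ over guessing with a linear function. Theorem 2 is their argument with the exact rate supplied. Our main contribution is Theorem 1.

[Daniely et al., 2023] learn random nets of constant depth with Lipschitz activations under any independent distribution. Their time $n^{\mathrm{poly}(1/\epsilon)}$ is polynomial only for constant error $\epsilon$. When the distribution may depend on the weights, random nets are hard under complexity assumptions [Daniely and Vardi, 2020]. Other algorithms require one hidden layer [Janzamin et al., 2015], sparse generative nets [Arora et al., 2014], time exponential in the number of units [Chen et al., 2021], or labels at intermediate levels [Daniely, 2026]. We know of no published polynomial time algorithm which learns the present nets to inverse polynomial error, even for $L=3$.

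## §3: What One Random Layer Does

Constants may depend on $C$, and $n$ is large. An event is *overwhelming* if it fails with probability $n^{-\omega(1)}$. We write $X\prec Y$, or $X=O_\prec(Y)$, if $|X|\le n^\delta Y$ is overwhelming for every fixed $\delta>0$, uniformly in all indices. When a bound is asserted for all vectors $u$, the exceptional event does not depend on $u$.

For a function $H$ on $Q$, let $\hat H(T)$ be the coefficient of $\chi_T=\prod_{a\in T}x_a$. Put $\omega_t(H)=\sum_{|T|=t}\hat H(T)^2$ and $\mathrm{Stab}_\rho(H)=\sum_t\rho^t\omega_t(H)$. Let $P_t$ be the projection onto degrees at most $t$.

For a function $g$ of a standard Gaussian vector $z\in\Re^n$, let $g^{[k]}$ be its Hermite component of degree $k$, and let $g_k$ be the tensor $E\nabla^kg$. Thus $\|g^{[k]}\|^2=\|g_k\|_F^2/k!$. Norms of functions are $L^2$ norms. Let $h_k$ be the orthonormal Hermite polynomials and $c_k=E[\mathrm{sgn}(z_1)h_k(z_1)]$. Then $c_1=\sqrt{2/\pi}$, and $c_3,c_5\ne0$.

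Throughout, $W$ is distributed as $W_1$, with rows $w_i$ and columns $W^a$, and $\bar w_i=w_i/|w_i|$. We use two standard facts.

* *Hypercontractivity* [O'Donnell, 2014]. Polynomials of bounded degree, on $Q$ or on Gaussian space, satisfy $\|pq\|=O(\|p\|\|q\|)$. Hence $\|P_t[pg]\|=O(\|p\|\,\|P_{t+\deg p}\,g\|)$ for fixed $t$. A Gaussian polynomial $X$ of bounded degree, possibly vector valued, satisfies $|X|\prec(E|X|^2)^{1/2}$.
* *Singular values* [Davidson and Szarek, 2001]. A given $k$ rows of $W$ have all their singular values within $\sqrt{k/n}+r$ of 1, except with probability $2e^{-nr^2/2}$.

In particular $\|W\|\le3$ is overwhelming. Also $|w_i|-1\prec n^{-1/2}$, and $w_i\cdot w_j\prec n^{-1/2}$ for $i\ne j$.

For $x,x'$ of length $\sqrt n$ put $\rho=x\cdot x'/n$. Call a measure $\nu$ of mass at most 1 *spread* if $(\nu\times\nu)(|\rho|>n^{-1/4})\le e^{-n^{0.45}}$. Both input distributions are spread. Say that $g$ has *size* $\sigma$, where $\sigma\ge e^{-n^{0.4}}$, if

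* $\|g^{[k]}\|\prec\sigma$ for each fixed $k$, and
* $\|g\|\le n^{O(1)}$ and $\|g^{[k]}\|\le\sigma n^{O(1)}e^{O(k)}$ for all $k$.

**Lemma 3:** Let $g$ have size $\sigma$ and be independent of $W$. Fix $r$ and $t$.

(a) If $\nu$ is spread and independent of $W$, and $g^{[k]}=0$ for $k<r$, then $\int g(Wx)\,d\nu\prec\sigma n^{-r/8}$.

(b) Let $T=\{a_1,\dots,a_t\}$, and let $X_k$ be the coefficient of $\chi_T$ in $g^{[k]}(Wx)$. Then $X_k=0$ unless $k-t$ is even and nonnegative. For fixed $k$ we have $X_k\prec\|g^{[k]}\|n^{-(k+t)/4}$, and $\sum_{k\ge r}X_k\prec\sigma n^{-(r+t)/4}$. The coefficient of $\chi_T$ in $g(Wx)$ is

$$g_t(W^{a_1},\dots,W^{a_t})+O_\prec(\sigma n^{-(t+1)/2}).\tag{1}$$

(c) $\|P_t\,g(Wx)\|\prec\sigma$. If $g^{[k]}=0$ for $k<r$, then $\|P_t\,g(Wx)\|\prec\sigma n^{-(r-t)/4}$.

*Proof:* The vectors $Wx$ and $Wx'$ are standard Gaussians with correlation $\rho$. So for any $|\chi|\le1$,

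$$E\Big(\int g(Wx)\chi(x)\,d\nu\Big)^2=\sum_k\|g^{[k]}\|^2\iint\rho^k\chi(x)\chi(x')\,d\nu\,d\nu.\tag{2}$$

The double integral is at most $n^{-k/4}+e^{-n^{0.45}}$. Given $A$, the terms beyond a large enough constant $k$ therefore sum to at most $\sigma^2n^{-A}$, and Chebyshev's inequality controls those components. Each remaining component is a polynomial of bounded degree in $W$, and hypercontractivity controls it. This proves (a).

For the uniform measure on $Q$ and $\chi=\chi_T$, the double integral is $n^{-k}$ times the number of words of length $k$ in which exactly the letters of $T$ occur an odd number of times. This vanishes unless $k-t$ is even and nonnegative, and is $O(n^{-(k+t)/2})$ for fixed $k$. For $k=t$, only the leading form $g_t(z,\dots,z)/t!$ contributes to $X_t$. This proves (b), and (c) follows by summing over $T$. **Q.E.D.**

Let $F_\ell$ be the function which takes $x_\ell$ to $y$. Put $\Lambda_\ell=(2/\pi)^{L-\ell}$ and $\theta=1/10$.

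**Lemma 4:** With probability $1-O(n^{-1/6})$, for all $0\le\ell\le L$,

$$\Lambda_\ell/2\le\omega_1(F_\ell)\le\Lambda_\ell,\qquad \mathrm{Stab}_\theta(F_\ell)\le2\theta\,\omega_1(F_\ell).\tag{3}$$

On this event, outside a set of probability $n^{-\omega(1)}$, for sets $T$ of fixed size and for all $i$,

$$\hat F_\ell(T)\prec\sqrt{\Lambda_\ell}\;n^{-|T|/2},\qquad \sum_{|T|=3,\;T\ni i}\hat F_\ell(T)^2\ge\frac{\Lambda_\ell}{20n}.\tag{4}$$

*Proof:* Majority is symmetric, with $\omega_1\to2/\pi$ and $\omega_3\to1/(3\pi)$ [O'Donnell, 2014]. So $F_L$ satisfies (3) and (4).

Fix $H=F_\ell$ satisfying them, and put $\Lambda=\Lambda_\ell$, $f(z)=H(\mathrm{sgn}\,z)$, $F(x)=f(Wx)$ and $\lambda_k=\|f^{[k]}\|^2$. By Sheppard's formula, with $\alpha(\rho)=\frac2\pi\arcsin\rho$,

$$\sum_k\lambda_k\rho^k=\mathrm{Stab}_{\alpha(\rho)}(H).\tag{5}$$

Since $\alpha(0.15)<\theta$, we get $\lambda_k\le\Lambda\,(0.15)^{-k}$. So $f$ has size $\sqrt\Lambda$, and Lemma 3 gives the first half of (4) for $F$. This step uses only (3), so the losses hidden in $\prec$ do not accumulate.

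Let $a_i=\hat H(\{i\})$. By (1), the vector of linear coefficients of $F$ is within $O_\prec(\sqrt{\Lambda/n})$ of $c_1W^Ta$. Hence

$$\omega_1(F)=\tfrac2\pi\,\omega_1(H)\,\big(1+O_\prec(n^{-1/2})\big).$$

Over $n^{1/3}$ layers the last factors multiply to $1+o(1)$. This gives the first half of (3).

For the second half let $f^*=\sum_{k\le n}f^{[k]}$, $G=f^*(Wx)$, $G_i=(\partial_if^*)(Wx)$ and $X=\mathrm{Stab}_\theta(G)$. The overlap $\rho$ of two $\theta$-correlated points of $Q$ lies in $[0,0.101]$ except with probability $e^{-\Omega(n)}$. Thus $E\,\mathrm{Stab}_\theta(F-G)\le e^{-\Omega(n)}$. As $\alpha(0.101)<0.65\,\theta$ and $H$ is odd, (3) and (5) give

$$EX\le(0.65+0.65^3)\,\theta\,\omega_1(H)+e^{-\Omega(n)}\le0.93\,\theta\,\omega_1(H).$$

Now $\partial X/\partial W_{ib}=2\sum_T\theta^{|T|}\hat G(T)\hat G_i(T\triangle\{b\})$. Apply Cauchy–Schwarz separately to the terms with $b\in T$ and $b\notin T$, sum over $b$, and use $t\theta^t=O(0.11^t)$. The result is

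$$|\nabla X|^2=O\Big(\mathrm{Stab}_{0.11}(G)\,\sum_i\mathrm{Stab}_{0.11}(G_i)\Big).$$

The two factors have means $E\sum_{k\le n}\lambda_k\rho^k$ and $E\sum_{k\le n}k\lambda_k\rho^{k-1}$, where now $|\rho|\le0.12$ except with probability $e^{-\Omega(n)}$. Both means are $O(\Lambda)$. The Gaussian $L^1$ Poincaré inequality [Pisier, 1986] gives

$$E|X-EX|\le\sqrt{\pi/(2n)}\;E|\nabla X|=O(\Lambda/\sqrt n).$$

So, except with probability $O(n^{-1/2})$, we have $\mathrm{Stab}_\theta(F)\le1.2\,\theta\,\omega_1(H)\le2\theta\,\omega_1(F)$. These probabilities sum to $O(n^{-1/6})$ over the layers.

Finally fix a coordinate $b$, and let $N=f_3(W^b,\cdot,\cdot)$. Split the other columns of $W$ into two equal blocks $U,U'$. Two applications of the $\chi^2$ tail bound give $\|U^TNU'\|_F^2\ge\|N\|_F^2/5$, overwhelmingly. Every nonzero exponent in the Hermite expansion of $f$ is odd, so $N_{ii}=-c_1a_iW_{ib}$. Since $a_i\prec\sqrt{\Lambda/n}$, the sum $\sum_ia_i^2W_{ib}^2$ is $(1+o(1))|a|^2/n$, overwhelmingly.

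By (1), the entries of $U^TNU'$ are distinct coefficients $\hat F(T)$ with $T\ni b$, up to errors of total norm $O_\prec(\sqrt\Lambda/n)$. This proves the second half of (4). **Q.E.D.**

*Proof of Theorem 2:* Fix $F_1$ satisfying (3). By (2) and (5), every fixed $|\chi|\le1$ has

$$E\big(E_x[y\chi]\big)^2\le\mathrm{Stab}_\theta(F_1)+e^{-\Omega(n)}=O(\Lambda_0).$$

Write a query as $\chi_0(x)+y\chi(x)$ with $|\chi|\le1$, and answer $E\chi_0$. Given the algorithm's coins, these answers determine all the queries and the hypothesis independently of the target. By Chebyshev's inequality, except with probability $O(q\Lambda_0/\tau^2)$, every answer is valid and the hypothesis has correlation at most $\tau$ with $y$. **Q.E.D.**

From now on failure probabilities are counted within the event (3). When studying $W_\ell$ we condition only on the later layers, so $W_\ell$ remains Gaussian.

## §4: Recovering a Layer for the Uniform Distribution

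Let $H$ satisfy (3) and (4) with parameter $\Lambda$. Put $f(z)=H(\mathrm{sgn}\,z)$, $F(x)=f(Wx)$ and $s=\sqrt{\Lambda/n}$. Here $s$ is the strength of the signal from one unit. On $Q$ we write $z=Wx$. Fix an integer $C_1\ge1$, and put $m=50(C_1+2)$ and $d=2m+14$.

**Theorem 5:** Suppose we are given $s$ and a polynomial $G$ of degree $d+2$ with $\|G-P_{d+2}F\|\le sn^{-C_1-1}$. Then in time $n^{O(C_1)}$ we can find, with overwhelming probability, all the vectors $\bar w_i$ to within $n^{-C_1}$, up to order and sign.

Write $f=A_i+\mathrm{sgn}(z_i)B_i$, where $A_i$ and $B_i$ do not depend on $z_i$. Then $\partial_if=2\delta(z_i)B_i$, and so $z_i\,\partial_if=0$. It follows that $(v\cdot x)\,\partial_uF=0$ when $Wu=e_i$ and $v=w_i$. We show that this equation holds approximately on the cube and has essentially no other solutions. We solve it, and then sharpen the solutions by Newton's method. The idea of finding hidden coordinates from infinitesimal symmetries is used for polynomials in [Kayal, 2012].

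Let $\tilde f=\sum_{k\le4m}f^{[k]}$, $J_i=(\partial_i\tilde f)(Wx)$, and $J(t)=\sum_it_iJ_i$. By (4),

$$\|\partial_i\tilde f\|\prec s,\qquad\|\partial_j\partial_i\tilde f\|\prec s/\sqrt n\quad(j\ne i).$$

Likewise $A_i$ has size $\sqrt\Lambda$ and $B_i$ has size $s$. For large $k$ this uses $\|A_i^{[k]}\|\le\|f^{[k]}\|$ and $c_1\|B_i^{[k]}\|\le\|f^{[k+1]}\|$. Multiplication by a fixed square integrable function of $z_i$ preserves these sizes.

If $p$ is a polynomial of degree $r$, then $p\,\partial_i\tilde f$ and $p\,\partial_if$ have the same components in degrees below $4m-r$. We may therefore compute low components with the $\delta$ function.

Let $M$ be the linear map $t\mapsto\sum_it_i\partial_i\tilde f$. It is independent of $W$, and $\|M\|_F\prec s\sqrt n$. Let $D_u=\sum_bu_bD_b$, where $D_b\chi_T=\chi_{T\setminus\{b\}}$ if $b\in T$, and $D_b\chi_T=0$ otherwise.

**Lemma 6:** For all $u,t\in\Re^n$,

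$$\|D_uG-P_{d+1}J(Wu)\|\prec s|u|/\sqrt n,\qquad\|J(t)\|\prec\|Mt\|+s|t|.$$

*Proof:* By Lemma 3(c), we may replace $G$ by $P_{d+2}\tilde F$, where $\tilde F(x)=\tilde f(Wx)$ is a polynomial on $\Re^n$. Note that $\sum_bu_b\partial_b\tilde F=J(Wu)$. Let $e_{b,r}$ be $\partial_b^r\tilde F$ evaluated at $x_b=0$. Expanding in $x_b$, we find on $Q$ that

$$\partial_b\tilde F-D_b\tilde F=x_be_{b,2}+\sum_{3\le r\le4m}O(|e_{b,r}|).$$

For fixed $x$, we have $e_{b,r}=\nabla^r\tilde f(z')(W^b,\dots,W^b)$, where $z'\sim N(0,(1-1/n)I)$ is independent of $W^b$. The density of $z'$ is at most twice the standard one. By Wick's formula,

$$Ee_{b,r}^2=O\Big(n^{-r}\sum_{j\le r/2}\|\nabla^{r-2j}\Delta^j\tilde f\|^2\Big).$$

The gradient is a bounded operator on polynomials of bounded degree. So is the Laplacian $\Delta$ on the span of those Hermite monomials whose nonzero exponents are odd, since it preserves this span and the set of variables in each monomial. Thus $\|e_{b,r}\|\prec\sqrt\Lambda\,n^{-r/2}$.

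The terms with $r\ge3$ contribute $O_\prec(\sum_b|u_b|\sqrt\Lambda\,n^{-3/2})$. A character $\chi_T$ occurs in $x_be_{b,2}$ only if $b\in T$, so $\|\sum_bu_bx_be_{b,2}\|^2\le4m\sum_bu_b^2\|e_{b,2}\|^2$. Both contributions are $O_\prec(s|u|/\sqrt n)$.

For the second bound apply (1) to each $J_i$. The main terms combine to a function of norm $O(\|Mt\|)$, because $\|W\|\le3$. The error in each $J_i$ has norm $O_\prec(s/\sqrt n)$, and $\sum_i|t_i|\le\sqrt n|t|$. **Q.E.D.**

**Lemma 7:** We have $\|P_{12}[z_iJ_i]\|\prec sn^{-20}$. For all $u\perp w_i$,

$$s|u|\prec\|P_{11}[(u\cdot x)J_i]\|.$$

In particular $s\prec\|P_{12}J_i\|$.

*Proof:* The polynomial $z_i\partial_i\tilde f$ has no components below degree $4m-1$. Lemma 3(c) gives the first claim.

For the second we construct a test function. For distinct $k,l\neq i$ put $\beta_{kl}=\hat H(\{i,k,l\})$, and let $|\beta|^2=\sum_{k<l}\beta_{kl}^2\ge s^2/20$. Put

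$$q=|\beta|^{-1}\sum_{k<l}\beta_{kl}h_3(z_k)h_3(z_l),\qquad Y=q\,\partial_i\tilde f,\qquad\mu=EY=c_1c_3^2|\beta|.$$

Then $\|q\|=1$ and, by (4), $\|\partial_jq\|\prec n^{-1/2}$. So $\|Y\|\prec s$, and $\|\partial_jY\|\prec s/\sqrt n$ for $j\ne i$. The part of $Y$ that depends on such a $z_j$ therefore has norm $O_\prec(s/\sqrt n)$.

Let $\kappa=c_1/c_5$ and $\phi(t)=t-\kappa h_5(t)$. Define

$$\Theta_a=x_a-\kappa\sum_jW_{ja}h_5(z_j),\qquad X_{ab}=E_x[\Theta_a\,x_b\,Y(Wx)].$$

We evaluate the two parts of $X$ in operator norm.

By (1), $E_x[x_ax_bY(Wx)]$ is $(W^TY_2W)_{ab}+O_\prec(sn^{-3/2})$ for $a\ne b$, and is $\mu+O_\prec(s/\sqrt n)$ for $a=b$. The diagonal entries of $W^TY_2W$ are $O_\prec(s/\sqrt n)$, since $\|Y_2\|_F\prec s$. So this matrix is $\mu I+W^TY_2W+O_\prec(s/\sqrt n)$.

Next, the degree 3 component of $h_5(z_j)Y$ arises only from the part of $Y$ that depends on $z_j$. So Lemma 3(b) gives

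$$E_x[x_bh_5(z_j)Y(Wx)]=\sum_kE[z_kh_5(z_j)Y]\,W_{kb}+O_\prec(sn^{-3/2})$$

for $j\ne i$. For $j=i$ the error is $O_\prec(s/n)$. These errors have Frobenius norm $O_\prec(s/\sqrt n)$. Altogether,

$$X=\mu I+W^TNW+O_\prec(s/\sqrt n),\qquad N_{jk}=E[\phi(z_j)z_kY]-\mu\,\delta_{jk}.$$

We compute $N$ with $2\delta(z_i)qB_i$ in place of $Y$.

* Since $\phi(0)=0$, row $i$ is $-\mu e_i^T$.
* If $j\ne i$ and $k\ne j$, integrate over $z_j$ first. The function $\phi$ is orthogonal to $1$, $\mathrm{sgn}$, $h_3$ and $h_3\,\mathrm{sgn}$, so $N_{jk}=0$.
* If $j\ne i$, then $N_{jj}=E[(\phi(z_j)z_j-1)Y]\prec s/\sqrt n$, because $\phi(z_j)z_j-1$ has mean zero.

Thus $X=\mu(I-w_iw_i^T)+O_\prec(s/\sqrt n)$. For $u\perp w_i$ we obtain

$$\big\langle(u\cdot\Theta)\,q(Wx),\ (u\cdot x)J_i\big\rangle=u^TXu\ge\mu|u|^2/2.$$

The test function $(u\cdot\Theta)q(Wx)$ has degree at most 11. Its norm is $O_\prec(|u|)$, since the Gram matrix of the $h_5(z_j)$ on $Q$ has bounded diagonal and, by Lemma 3(b), off-diagonal entries $O_\prec(n^{-5/2})$. This proves the second claim. The last follows by hypercontractivity. **Q.E.D.**

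To separate the units we use an even polynomial $\psi$, of degree at most $2m+2$, with

$$\psi(0)=1,\qquad E\big[\psi(z_1)|z_1|^k\big]=0\quad(0\le k\le m).\tag{6}$$

Such a polynomial exists. The moment conditions are $m+1$ equations in $m+2$ coefficients, so they have a nonzero solution. It must change sign $m+1$ times on $(0,\infty)$. As a polynomial in $t^2$ it then has no further root, so its value at 0 is nonzero.

By (6) and parity, both $\psi$ and $\psi\,\mathrm{sgn}$ are orthogonal to all polynomials of degree at most $m$, while $\psi\delta=\delta$. At low degrees, then, multiplication by $\psi(z_i)$ keeps the jump of unit $i$ and erases the others.

**Lemma 8:** For all $t\in\Re^n$ and all $u_1,\dots,u_n\in\Re^n$,

$$s|t|\prec\|P_dJ(t)\|,\tag{7}$$

$$s^2\sum_i\big(|u_i|^2-(\bar w_i\cdot u_i)^2\big)\prec\Big\|P_d\sum_i(u_i\cdot x)J_i\Big\|^2+s^2n^{-40}\sum_i|u_i|^2.\tag{8}$$

*Proof:* Let $l_i$ be the constant $t_i$ or the linear form $u_i\cdot x$. Put $p_i=P_{12}[l_iJ_i]$ and $Z=\sum_i\psi(z_i)p_i$. Then $Z$ has degree at most $d$.

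For $i\ne j$, the product $\psi(z_i)\psi(z_j)$ has no components of degree at most $2m$. By Lemma 3(c) the cross terms in $\|Z\|^2$ are $O_\prec(n^{-20}\|p_i\|\|p_j\|)$. Hence $\|Z\|^2\prec\sum_i\|p_i\|^2$.

The polynomial $\psi(z_i)\partial_j\tilde f-\delta_{ij}\partial_i\tilde f$ has size $s$ and no components of degree at most $m$. Pairing it with $p_il_j$ and using Lemma 3(c), we get

$$\langle\psi(z_i)p_i,\,l_jJ_j\rangle=\delta_{ij}\|p_i\|^2+O_\prec\big(sn^{-21}\|p_i\|\|l_j\|\big).$$

Sum over $i,j$ and apply Cauchy–Schwarz:

$$\Big(\sum_i\|p_i\|^2\Big)^{1/2}\prec\Big\|P_d\sum_jl_jJ_j\Big\|+sn^{-20}\Big(\sum_j\|l_j\|^2\Big)^{1/2}.$$

Lemma 7 bounds each $\|p_i\|$ from below, which gives (7) and (8). **Q.E.D.**

A square Gaussian matrix is nearly singular, so we must exclude solutions of our equation with $Wu\approx0$. For this the learner computes the quadratic form

$$\Gamma(u)=\min_{u'}\big(\|D_{u'}G\|^2/s^2+|u-u'|^2\big).$$

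It then forms the following system $\mathcal A$ in the variables $(u,v)$:

$$|v|^2=1,\qquad|u|^2\le n^{0.7},\qquad\Gamma(u)\ge n^{-0.1},\qquad\|P_d[(v\cdot x)D_uG]\|^2\le s^2n^{-0.3}.$$

**Lemma 9:** For all $u$, we have $\Gamma(u)\prec|Wu|^2+|u|^2/n$. Overwhelmingly, for each $i$ there is a $u_i$ such that $(u_i,\bar w_i)$ satisfies $\mathcal A$.

*Proof:* Let $\Pi$ project onto the top $\lfloor n/4\rfloor$ right singular vectors of $M$. Then $\|M(I-\Pi)\|\le2\|M\|_F/\sqrt n\prec s$. Since $\Pi$ is independent of $W$, the nonzero singular values of $\Pi W$ exceed $1/3$. So there is a $u'$ with $\Pi Wu'=0$ and $|u-u'|\le3|Wu|$. Lemma 6 gives $\|D_{u'}G\|\prec s|Wu|+s|u|/\sqrt n$. This proves the first claim.

Let $\Pi_0$ project onto the bottom $k=\lceil n^{2/3}\rceil$ left singular vectors of $W$. The other singular values are at least the least singular value of the first $n-k$ rows, and hence at least $n^{-1/3}/4$. So there is a $u_i$ with $Wu_i=e_i-\Pi_0e_i$ and $|u_i|\le4n^{1/3}$.

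The range of $\Pi_0$ is uniformly random and independent of $M$. Thus $|\Pi_0e_i|\prec n^{-1/6}$, and the part of $\Pi_0e_i$ orthogonal to $e_i$ has a uniformly random direction. Therefore

$$\|M\Pi_0e_i\|\prec n^{-1/6}\big(\|Me_i\|+\|M\|_F/\sqrt n\big)\prec sn^{-1/6}.$$

Lemma 6 gives $\|D_{u_i}G-P_{d+1}J_i\|\prec sn^{-1/6}$. The last constraint of $\mathcal A$ now follows from the first claim of Lemma 7.

If $|u_i-u'|\le1/10$, then $|Wu'|\ge1/2$, so $s\prec\|D_{u'}G\|$ by (7) and Lemma 6. Hence $\Gamma(u_i)\ge n^{-0.1}$. **Q.E.D.**

We solve $\mathcal A$ with the following result, which builds on [Barak et al., 2015].

> [Ma et al., 2016, Theorem 5.2; we use only constant accuracy, as in their Theorem 1.8.] Let $\epsilon$ be a small enough absolute constant. Let $\Phi$ be a polynomial map of bounded degree, and let $a_1,\dots,a_n$ satisfy a system $\mathcal A$ of polynomial inequalities. Suppose the $b_i=\Phi(a_i)$ are unit vectors with $\|\sum_ib_ib_i^T\|\le1+\epsilon$. Suppose $\mathcal A$ yields a sum of squares proof, of bounded degree, that $\sum_i\langle b_i,\Phi\rangle^4\ge(1-\epsilon)|\Phi|^4$. Then a randomized polynomial time algorithm, given $\mathcal A$ and $\Phi$, finds the set of the $b_i$, up to signs, to within Hausdorff distance $0.1$.

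Repetition makes its success overwhelming.

*Proof of Theorem 5:* There are three steps.

*Step 1: constant accuracy.* Take $\Phi(u,v)=v^{\otimes3}$ and $a_i=(u_i,\bar w_i)$. The Gram matrix of the $b_i$ is $I+O_\prec(n^{-1/2})$ in operator norm. It remains to give the sum of squares proof.

Put $t=Wu$. Inequalities between quadratic forms are sums of squares, and remain so when polynomials are substituted for their variables. This covers (8), with $t_iv$ in place of $u_i$, the squared first bound of Lemma 6, and the bound of Lemma 9.

The bound $\|P_d[(v\cdot x)e]\|^2\le O(1)|v|^2\|P_{d+1}e\|^2$ also has such a proof. Indeed, by Lagrange's identity, the squared coefficient of $\chi_T$ on the left is at most

$$2|T|\sum_{a\in T}v_a^2\,\hat e(T\setminus\{a\})^2+2|v|^2\sum_{a\notin T}\hat e(T\cup\{a\})^2.$$

Apply this with $e=D_uG-P_{d+1}J(t)$. We find that $\mathcal A$ proves

$$\sum_it_i^2\big(1-(\bar w_i\cdot v)^2\big)\le n^{-0.29},\qquad n^{-0.11}\le|t|^2\le9n^{0.7}.\tag{9}$$

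Let $\Xi=\sum_j(\bar w_j\cdot v)^{12}=\sum_j\langle b_j,\Phi\rangle^4$. The Gram matrix of the $\bar w_j^{\otimes6}$ has norm at most $1+1/n$, so $1+1/n-\Xi$ is a sum of squares modulo $|v|^2=1$. Also $1-r^6\le6(1-r)$ for all real $r$, and nonnegative univariate polynomials are sums of squares. Hence $\mathcal A$ proves

$$n^{-0.11}\Big(1+\frac1n-\Xi\Big)\le|t|^2\Big(1+\frac1n-\Xi\Big)\le\sum_it_i^2\big(1-(\bar w_i\cdot v)^{12}\big)+\frac{|t|^2}n\le6n^{-0.29}+9n^{-0.3}.$$

So $\Xi\ge1-n^{-0.17}$, and the quoted theorem applies. Regard each output as an $n\times n^2$ matrix and take its top left singular vector. For each $i$ this gives a unit vector $v_0$ with $(v_0\cdot\bar w_i)^2\ge0.98$.

*Step 2: accuracy $n^{-0.08}$.* Add the constraint $(v\cdot v_0)^2\ge0.9$, which $(u_i,\bar w_i)$ satisfies. For $j\ne i$ we have $(\bar w_j\cdot v)^2+(v_0\cdot v)^2\le1.2|v|^2$, so the new system proves $(\bar w_j\cdot v)^2\le1/2$.

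By (9) it then proves $\sum_{j\ne i}t_j^2\le2n^{-0.29}$. This gives $|t|^2(1-(\bar w_i\cdot v)^2)\le3n^{-0.29}$, and hence $1-(\bar w_i\cdot v)^2\le3n^{-0.18}$. Solve the semidefinite relaxation of this system, and take the top eigenvector of the pseudo-expectation of $vv^T$. Up to sign it is within $n^{-0.08}$ of $w_i$. Call it $v$.

*Step 3: accuracy $n^{-C_1}$.* Consider $R(w)=P_{11}[\psi(w\cdot x)F]$. Replacing $F$ by $G$ changes $R$ and its derivative $R'$ by $O(sn^{-C_1-1})$ for $|w|\le2$. Let $w^*=cw_i$ be the multiple of $w_i$ with $w^*\cdot v=1$, so that $c=1+O(n^{-0.08})$. We establish three properties of $R$.

First, $w^*$ is nearly a root. We have

$$R(w^*)=\sum_r\frac{(c-1)^r}{r!}\,P_{11}\big[z_i^r\psi^{(r)}(z_i)F\big].$$

Integration by parts in (6) shows that $t^r\psi^{(r)}(t)$ is orthogonal to $|t|^k$ for $k\le m-2r$. For $r\le m/4$, the function $z_i^r\psi^{(r)}(z_i)f$ thus has no components of degree at most $m/2$, and Lemma 3(c) applies. For $r>m/4$ use the factor $(c-1)^r$. We get $\|R(w^*)\|\prec\sqrt\Lambda\,n^{-m/50}\le sn^{-C_1-1}$.

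Second, the derivative is nondegenerate. We have $\psi'(z_i)f+\partial_if=\partial_i(\psi(z_i)f)$, and this has no components below degree $m$. Therefore

$$R'(w_i)\eta=-P_{11}[(\eta\cdot x)J_i]+O_\prec(sn^{-20}|\eta|).$$

By Lemma 7, $s|\eta|\prec\|R'(w_i)\eta\|$ for all $\eta\perp v$.

Third, the derivative varies slowly. By Taylor's formula and hypercontractivity,

$$\|R'(w_i+\eta)-R'(w_i)\|=O\Big(\sum_{r\ge2}|\eta|^{r-1}\big\|P_{11+r}[\psi^{(r)}(z_i)F]\big\|\Big).$$

For $r\le10$ the norm on the right is $O_\prec(s)$, since $B_i$ has size $s$ and $\psi^{(r)}(z_i)A_i$ has no components of degree at most $m-r$. For $r>10$ it is $O_\prec(s\sqrt n)$. So the whole sum is $O_\prec(sn^{-0.08})$ when $|\eta|=O(n^{-0.08})$.

Now compute $R$ from $G$. Let $T$ be $R'(v)$ restricted to $v^\perp$, with pseudo-inverse $T^+$. Starting at $v$, iterate $w\leftarrow w-T^+R(w)$. By the three properties, one step replaces the error $|w-w^*|$ by $O_\prec(n^{-0.08}|w-w^*|+n^{-C_1-1})$. After $O(C_1)$ steps, normalize $w$. **Q.E.D.**

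## §5: The Hidden Layers See Non-Malicious Distributions

Two difficulties remain. The law of $x_\ell$ is not uniform. Also, our estimates of early layers contain errors which depend on the later layers, and which can be far larger than the signal $\sqrt{\Lambda_\ell}$.

We remove the dependence by drowning the errors in fresh noise, as is done in cryptography and differential privacy. We then discard the few examples on which the noise could matter. The non-uniformity is corrected by the method of instrumental variables.

Put $\epsilon_0=n^{-C-4}$, $\epsilon_1=3\sqrt n\,\epsilon_0$ and $C_1=\lceil C\rceil+7$. We first study an *ideal run*, in which the learner has been handed

$$V_j=\sqrt{1-\epsilon_0^2}\;W_j+\epsilon_0Z_j\qquad(1\le j\le\ell),\tag{10}$$

where the $Z_j$ are independent copies of $W$. Each $V_j$ is again distributed as $W$.

The learner passes each input through $V_1,\dots,V_\ell$. It *accepts* the input if every unit's input sum has absolute value at least $\epsilon_1$. Overwhelmingly all rows of the $Z_j$ have length at most 2. In that case the learner computes $x_1,\dots,x_\ell$ *exactly* on every accepted input. Any fixed input of length $\sqrt n$ is rejected with probability at most

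$$Ln\epsilon_1\le3n^{-C-2}.\tag{11}$$

**Lemma 10:** In the ideal run, for $0\le\ell\le L$, the learner can compute in time $(\pi/2)^Ln^{O(C)}$ a polynomial $G$ of degree $d+2$ with

$$\|G-P_{d+2}F_\ell\|\le\sqrt{\Lambda_\ell/n}\;n^{-C_1-1},$$

except with probability $O(1/n)$.

*Proof:* For $\ell=0$, use sample means on the cube and Appendix A on the sphere. Let $\ell\ge1$, and let $\nu$ be the law of $x_{\ell-1}$ restricted to inputs accepted by the first $\ell-1$ layers. By (11), its mass is at least $3/4$ except with probability $O(1/n)$.

Overwhelmingly, $\nu$ is spread. Given the overlap $\rho$ of two inputs at one layer, their next overlap is an average of $n$ independent signs of mean $\alpha(\rho)$. By Hoeffding's inequality, the bound $|\rho|\le n^{-1/4}$ passes from layer to layer except with probability $e^{-\Omega(\sqrt n)}$. Markov's inequality over the weights gives the claim.

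Let $p=5(d+2)+8C_1+30$. Choose a bounded odd function $\eta$, supported on $1\le|t|\le2$, which is orthogonal under Gaussian measure to all polynomials of degree below $100p$ and has $E[\eta\,\mathrm{sgn}]=1$. This is possible because the constant 1 is not an odd polynomial on $[1,2]$. Put $\zeta=V_\ell x_{\ell-1}$. For $|S|\le p$ and any $T$, define

$$I_S=1_{\rm accept}\prod_{j\in S}\eta(\zeta_j),\qquad K(S,T)=E_x[I_S\,\chi_T(\mathrm{sgn}\,\zeta)],\qquad b_S=E_x[I_S\,y].$$

Then $b_S=\sum_TK(S,T)\hat F_\ell(T)$. Let $K_0$ be the square block of $K$ with $|T|\le p$. Our estimate of $\hat F_\ell(S)$ is $(K_0^{-1}b)_S$.

The number $K(S,T)$ has the form $\int g(V_\ell x)\,d\nu$, where $g$ is a product of functions of single coordinates and $\|g\|=O(1)$. Each factor with $j\in T\setminus S$ is odd. Each factor with $j\in S\setminus T$ is $\eta$. So $g$ has no components below degree $r=|T\setminus S|+100p\,|S\setminus T|$. By (2), for every $T$,

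$$E\,K(S,T)^2=O\big(n^{-r/4}+e^{-n^{0.45}}\big).\tag{12}$$

For $|T|\le p$, Lemma 3(a) gives $K(S,T)\prec n^{-r/8}$. For $T=S$ we have $Eg=1-o(1)$, and applying the lemma to $g-Eg$ gives $K(S,S)\ge1/2$.

Let $U$ be the triangular part of $K_0$, consisting of the entries with $S\subseteq T$. The entry $U^{-1}(S,S')$ is a sum over the boundedly many chains from $S$ up to $S'$. It therefore vanishes unless $S\subseteq S'$, and is then $O_\prec(n^{-|S'\setminus S|/8})$. Also $\|U^{-1}\|\prec n^p$ and $\|K_0-U\|\prec n^{-11p}$. So, overwhelmingly,

$$|K_0^{-1}(S,S')|\le n^{1-|S'\setminus S|/8}\ \text{ if }S\subseteq S',\qquad|K_0^{-1}(S,S')|\le n^{-8p}\ \text{ otherwise.}\tag{13}$$

The error of our estimate is $\sum_{|T|>p}c_S(T)\hat F_\ell(T)$, where $c_S(T)=\sum_{S'}K_0^{-1}(S,S')K(S',T)$. Let $t=|T|$. At most $2^t$ of the sets $S'$ satisfy $S\subseteq S'\subseteq T$. Each of the others gains a factor $n^{-8p}$ from (12) or (13). So on the event (13), the root mean square of $c_S(T)$ is

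$$O\big(2^tn^{1-(t-|S|)/8}+n^{p+1}e^{-n^{0.45}/2}\big).$$

Here we use non-maliciousness. The function $F_\ell$ is independent of $K$. Its law, and the event (3) for layers $\ell$ onward, are invariant under negating any of its inputs. So its coefficients are uncorrelated, and the mean square error has no cross terms. By (3), $\omega_t(F_\ell)\le10^t\Lambda_\ell$, and also $\sum_t\omega_t(F_\ell)=1$. The mean square error is therefore $O(\Lambda_\ell\,n^{2-(p-|S|)/4})$. Sum over $|S|\le d+2$ and apply Markov's inequality. With our choice of $p$, the error is at most half the stated bound, except with probability $O(1/n)$.

Finally $\|K_0^{-1}\|\le n^{O(p)}$, so it suffices to estimate $K_0$ and $b$ to within $\sqrt{\Lambda_\ell}\,n^{-O(p)}$. This takes $n^{O(p)}/\Lambda_\ell$ examples. **Q.E.D.**

The accuracy reached in Lemma 10 is not limited by $\epsilon_0$. This is why errors do not grow with depth.

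*Proof of Theorem 1:* For $\ell=0,\dots,L-1$ the algorithm does the following, with fresh examples each time.

1. Estimate $P_{d+2}F_\ell$ as in Lemma 10, using $V_1,\dots,V_\ell$.
2. Apply Theorem 5, with $H=F_{\ell+1}$, to obtain $n$ unit vectors.
3. Give these a uniformly random order, uniformly random signs, and independent lengths distributed as $|w_1|$. Use the resulting matrix in place of $W_{\ell+1}$ in (10) to define $V_{\ell+1}$.

Lastly it applies Lemma 10 with $\ell=L$, and reads $\xi$ from the signs of the linear coefficients, which have magnitude $\Theta(n^{-1/2})$. It outputs $V_1,\dots,V_L,\xi$. The time is $(\pi/2)^Ln^{O(C)}$.

We compare this with the ideal run. Let $\mathcal N$ be the target up to relabeling. The law of the examples and the event (3) depend only on $\mathcal N$, so the failure of (3) need be counted only once.

Suppose $(\mathcal N,V_1,\dots,V_\ell)$ has the ideal law. Condition on it, and on the unordered set of lines spanned by the rows of $W_{\ell+1}$. Permuting and negating the units of layer $\ell+1$, and resampling their lengths, preserves the joint law and fixes everything we have conditioned on. So $W_{\ell+1}$ is distributed exactly as the matrix that step 3 would build from the true lines.

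Except with probability $O(1/n)$, the computed lines are within $n^{-C_1}$ of the true ones. The two matrices can then be coupled to differ by $O(n^{1/2-C_1})$ in Frobenius norm. After the noise in (10) is added, their laws differ in total variation by $O(n^{1-C_1}/\epsilon_0)=O(n^{-2})$.

Each round thus adds $O(1/n)$ to the total variation distance between the real and ideal laws of $(\mathcal N,V_1,\dots,V_\ell)$, and so does the recovery of $\xi$. The final distance is $O(n^{-1/6}+L/n)$.

In the ideal run every row of $V_j$ is within angle $O(\epsilon_0)$ of the corresponding row of $W_j$, and the hypothesis is correct on all accepted inputs. Test inputs may be scaled to length $\sqrt n$. By (11) and Markov's inequality, the rejected inputs have test measure at most $n^{-C}$, except with probability $O(n^{-2})$. This last step is the averaging argument of [Baum, 1990, Theorem 1]. **Q.E.D.**

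## Appendix A: Inputs on the Sphere

We prove Lemma 10 for $\ell=0$ when inputs are uniform on the sphere of radius $\sqrt n$, which contains $Q$. The facts about spherical harmonics used here are in [Müller, 1966].

With $p$ as above, let $F^*$ be the orthogonal projection of $F_0$, on the sphere, onto polynomials of degree at most $p$. Its coefficients in an orthonormal basis are expectations of functions bounded by $n^{O(p)}$. So $n^{O(p)}/\Lambda_0$ examples determine $F^*$ uniformly to the accuracy we need. The learner restricts $F^*$ to $Q$ and applies $P_{d+2}$. We must bound the Fourier coefficients of $F_0-F^*$.

Fix $F_1$. By (5), the random function $F_0$ has covariance

$$\mathrm{Stab}_{\alpha(\rho)}(F_1)=\sum_j\gamma_j\mathcal C_j(\rho).$$

Here the $\mathcal C_j$ are the Gegenbauer polynomials with $\mathcal C_j(1)=1$, and the $\gamma_j$ are nonnegative with sum 1. By the Funk–Hecke formula, the covariance of $F_0-F^*$ is the same sum over $j>p$.

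Integrate the covariance of $F_0$ against the Poisson kernel of radius $r=1/200$. This kernel has total mass 1 and is at most $(1-r)^{-n}$. Splitting at $|\rho|=0.15$ and using (3), we get

$$\sum_j\gamma_jr^j\le\mathrm{Stab}_\theta(F_1)+2(1-r)^{-n}e^{-0.15^2n/2}=O(\Lambda_0).$$

Laplace's formula says that $\mathcal C_j(\rho)=E(\rho+i\sqrt{1-\rho^2}\,\zeta)^j$, where $\zeta$ is one coordinate of a random unit vector in $\Re^{n-1}$. So for the overlap of two uniform points of $Q$,

$$E|\mathcal C_j(\rho)|\le(2n^{-1/4})^j+e^{-n^{0.45}}.$$

Each Fourier coefficient of $F_0-F^*$ therefore has mean square at most $\sum_{j>p}\gamma_jE|\mathcal C_j(\rho)|=O(\Lambda_0n^{-p/4})$. Sum over the coefficients of degree at most $d+2$ and apply Markov's inequality. **Q.E.D.**
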